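\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{natbib}

\def\ep{\varepsilon}
\def\la{\lambda}
\def\om{\omega}
\def\Re{\mathbf{R}}
\def\one{\mathbf{1}}
\def\A{\mathcal{A}}
\def\J{\mathcal{J}}

\newcommand{\df}[1]{\textit{#1}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\| #1 \|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Combinatorial market demand]{Sonnenschein--Mantel--Debreu theorems for combinatorial demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize locally, up to the difference between weak and strict inequalities, the smooth excess demand functions of a continuum of consumers with income effects in four markets for indivisible goods. When consumers exchange packages of distinct items, the only local restriction is that each demand slopes down in its own price. When they may hold two units of each good, every smooth function on a compact box of prices is an excess demand. The same is true in a housing market, once the sum of the prices is held fixed.
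\end{abstract}

\maketitle

\section{Introduction}

We determine what utility maximization implies, locally, for the market demand for indivisible goods. There are $n$ goods and money. We are given a smooth function from prices to quantities, where smooth means $n$ times continuously differentiable. The question is whether some continuum of consumers has this function as its excess demand.

For a single consumer with quasilinear utility, \citet{ce} show that combinatorial demand is characterized by continuity and the law of demand. The law of demand survives aggregation, but it does not survive income effects. With divisible goods, the theorems of \citet{sonnenschein}, \citet{mantel} and \citet{debreu} say that essentially nothing does. With indivisible goods something is left, and how much depends on what a consumer can hold.

If consumers buy and sell packages of distinct items, the demand for each item falls with its own price. If they only buy, it also falls when its own price rises and another price drops by the same amount. In a housing market, where each consumer holds at most one house, the gross complementarities can be routed through the gross substitutabilities, as flows through a network. If consumers can trade up to two units of each good, there is no restriction. In each case the Jacobian of excess demand lies in an explicit polyhedral cone. Our main result (Theorem~\ref{thm:main}) says that nothing else is implied locally: a smooth function whose Jacobian is interior to the cone, and whose value is interior to the set of feasible average trades, is exactly an excess demand on a neighborhood.

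We also obtain results on arbitrary compact boxes of prices, allowing any finite mass of consumers. With two units of each good, every smooth function is an excess demand. In a housing market, every smooth function is an excess demand on the prices with a given sum (Theorem~\ref{thm:global}). For the exchange of distinct items, downward own-price slopes characterize, under a transversality condition, which markets can be in excess demand or supply at which prices. Strictly downward slopes suffice for the function itself to be an excess demand if and only if $n\leq 2$ (Theorem~\ref{thm:cube}).

We know of no earlier results of this kind for markets with indivisible goods. The literature on indivisibilities and income effects has concentrated on the existence of equilibrium: see \citet{quinzii} and \citet{gale} for housing markets, and \citet{bjkt} and \citet{jt} for packages. \citet{bjkt} point out that owners of houses may violate gross substitutes. Theorem~\ref{thm:global} shows how far such violations can go, in contrast with the lattice of equilibria that \citet{dg} find when buyers and sellers are separate. \citet{sher} study identification from aggregate combinatorial demand under quasilinearity. Closest to us in discrete choice is \citet{bhatta}, who characterizes the probabilities of one binary choice, as functions of price and income, by two monotonicity conditions. Our inequalities for buyers are their counterpart for packages. For divisible goods, Jacobians are studied by \citet{gp}, local disaggregation by \citet{chiappori}, and equilibrium sets by \citet{mascolell}. The constructions for divisible goods use consumers whose demand moves continuously with prices, and so do not apply here.

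The proof starts from consumers who go down a list of trades and accept the first that is cheap enough. As in the Williams--Daly--Zachary theorem (see \citealp{mcfadden}), a mixed partial derivative of demand serves as the density of their thresholds. The obstacle is that this derivative may be negative. The key step, in Lemma~\ref{lem:affine}, repairs its sign with a polynomial that consumers with \emph{shorter} lists can cancel. Induction then leaves only an affine error. An argument borrowed from the proof of the open mapping theorem replaces the lists by continuous utility functions.

\section{Results}

\subsection{Notation}
Let $e_1,\ldots,e_n$ be the unit vectors of $\Re^n$, let $\one$ be their sum, and let $E_{ij}=e_ie_j^\top$. We set $e_0=0$ and $p_0=0$. The inner product is written $\ip{p,a}$, and $Dz$ is the matrix with entries $\partial z_i/\partial p_j$.

A \df{box} is a product of nondegenerate compact intervals. A function is \df{smooth} if it is $n$ times continuously differentiable. For a box $Q\subseteq\Re^n$, let $C^n(Q)$ be the space of restrictions to $Q$ of smooth functions from $\Re^n$ to $\Re^n$. It is a Banach space when $\norm{f}$ is the largest absolute value on $Q$ of a partial derivative, of order at most $n$, of a coordinate of $f$.

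\subsection{Market demand}

A \df{market} specifies a finite set $\A$ of bundles and a set $\Omega\subseteq\A$ of possible endowments. We consider four:
\begin{itemize}
\item the \df{auction market}, with $\A=\{0,1\}^n$ and $\Omega=\{0\}$;
\item the \df{combinatorial exchange}, with $\A=\Omega=\{0,1\}^n$;
\item the \df{housing market}, with $\A=\Omega=\{e_0,e_1,\ldots,e_n\}$;
\item the \df{two-unit exchange}, with $\A=\Omega=\{0,1,2\}^n$.
\end{itemize}
The last three are \df{exchange markets}.

A \df{consumer} has an endowment $\om\in\Omega$ and a utility $U:\A\times\Re\rightarrow\Re$ that is continuous and strictly increasing in its second argument, her net receipt of money. At prices $p$ she chooses $A\in\A$ to maximize
\[
U(A,-\ip{p,A-\om}),
\]
and her \df{trade} is $A-\om$. She is \df{linear} if $U(A,t)=v(A)+\la(A)t$, with $\la(A)>0$. Quasilinear utility is the case of a constant $\la$. We do not require goods to be normal.

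An \df{economy} is a finite measure space of consumers on which $\om$ and each $U(A,t)$ are measurable. It \df{generates} a function $z$ on a set of prices if, at each $p$ in the set, almost every consumer has a unique optimal bundle and the integral of the trades is $z(p)$. We say that $z$ is \df{generated} if some economy generates it. Sums and positive multiples of generated functions are generated.

To each market we attach a cone $\J$ of $n\times n$ matrices $J$.
\begin{itemize}
\item In the auction market, $J\in\J$ iff $J_{ii}\leq 0$ and $J_{ii}\leq J_{ij}$ for all $i,j$.
\item In the combinatorial exchange, $J\in\J$ iff $J_{ii}\leq 0$ for all $i$.
\item In the housing market, add a row and a column indexed by $0$ to $J$, so that all rows and columns of the resulting matrix $\hat J$ sum to zero. Then $J\in\J$ iff
\begin{equation}\label{eq:metric}
\sum_{i,j=0}^n d_{ij}\hat J_{ij}\geq 0
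\end{equation}
for every $d\geq0$ that has $d_{ii}=0$ and $d_{ki}\leq d_{kj}+d_{ji}$ for all $i,j,k$.
\item In the two-unit exchange, $\J$ consists of all matrices.
\end{itemize}

\begin{theorem}\label{thm:main}
Fix one of the four markets, and let $z$ be smooth near $\bar p$.
\begin{enumerate}
\item If $z$ is generated on a neighborhood of $\bar p$, then $Dz(\bar p)\in\J$.
\item If $Dz(\bar p)$ is interior to $\J$, and $z(\bar p)$ is interior to the convex hull of $\A-\Omega$, then $z$ is generated on a neighborhood of $\bar p$ by a unit mass of linear consumers.
\end{enumerate}
\end{theorem}

The average trade always lies in the convex hull of $\A-\Omega$, so only boundary cases are left undecided. In an exchange market the condition on $z(\bar p)$ can be dropped if the mass is unrestricted, since we may rescale $z$.

To read condition~\eqref{eq:metric}, regard each positive off-diagonal $\hat J_{ij}$ as the capacity of an arc from $i$ to $j$, and each negative one as an order to ship $|\hat J_{ij}|$ from $i$ to $j$. By the duality theorem for multicommodity flows \citep{onaga}, the condition says that all the orders can be filled at once.

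\begin{remark}
The absence of restrictions on higher derivatives is not automatic. Suppose that consumers own nothing and buy at most one item. The mass of those who buy nothing is the joint distribution function of their reservation prices, so its derivatives with respect to distinct prices are all nonnegative. Restrictions of higher order disappear once we admit either packages or endowments.
\end{remark}

\begin{remark}
As in \citet{ce}, monotonicity in the goods has no further implications. Replacing $U(A,t)$ by $\max_{B\leq A}U(B,t)$ does not change demand at strictly positive prices.
\end{remark}

\subsection{Global results}

\begin{theorem}\label{thm:global}
Let $Q$ be a box and $f\in C^n(Q)$. The following functions are generated on $Q$ by linear consumers:
\begin{enumerate}
\item in each of the four markets, $f-\ell$ for some affine function $\ell$;
\item in the two-unit exchange, $f$ itself;
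\item in the housing market, $f(p)-K(\ip{p,\one}-\sigma)\one$, for any $\sigma\in\Re$ and all large enough $K$.
\end{enumerate}
In particular, in the housing market $f$ is generated on $\Sigma=\{p\in Q:\ip{p,\one}=\sigma\}$.
\end{theorem}

\begin{corollary}\label{cor:eq}
In the two-unit exchange, every compact subset of $Q$ is the set of market-clearing prices in $Q$ of some economy. In the housing market with $n\geq2$, the same is true of every compact subset of $\Sigma$.
\end{corollary}

Price adjustment is equally unrestricted. If $\ip{f,\one}=0$, then under the t\^atonnement $\dot p=z(p)$ of the housing economy in (3), $\ip{p,\one}-\sigma$ decays exponentially while prices stay in $Q$, and on $\Sigma$ prices follow the arbitrary field $f$.

For the combinatorial exchange we can say how much of Theorem~\ref{thm:main} holds in the large.

\begin{theorem}\label{thm:cube}
Consider the combinatorial exchange, and let $Q$ be a box.
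\begin{enumerate}
\item If $g\in C^n(Q)$ and each $g_i$ is independent of $p_i$, then $g(p)-\ep p$ is generated on $Q$ for every $\ep>0$.
\item Let $f\in C^n(Q)$ have $\partial_if_i(p)\neq0$ whenever $f_i(p)=0$. There is a function $z$ generated on $Q$, with each $z_i$ of the same sign as $f_i$ throughout $Q$, iff $\partial_if_i(p)<0$ whenever $f_i(p)=0$.
\item If $n\leq2$, every $f\in C^n(Q)$ with $\partial_if_i<0$ on $Q$ for all $i$ is generated on $Q$. If $n\geq3$, some such $f$ is not.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:cone}
In each market, $\J$ is the convex cone spanned by the matrices
\[
(B-A)(A-\om)^\top,\qquad A,B\in\A,\quad\om\in\Omega .
\]
In the exchange markets it contains $-E_{ij}$ for all $i,j$.
\end{lemma}

\begin{proof}
We refer to the displayed matrix by the triple $(\om,A,B)$. The triple $(e_j,0,e_i)$ gives $-E_{ij}$, and $(0,e_j,e_i+e_j)$ gives $E_{ij}$. All of these are available in the two-unit exchange. In the combinatorial exchange all but the $E_{ii}$ are available, and $(B_i-A_i)(A_i-\om_i)\leq0$ for every triple. This settles two markets.

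In the auction market, row $i$ of $(B-A)A^\top$ is zero, or is $A^\top$ with $A_i=0$, or is $-A^\top$ with $A_i=1$. So the matrix is in $\J$. Conversely, $(0,\one,\one-e_i)$ gives $-e_i\one^\top$, and any $J\in\J$ is the nonnegative combination
\[
J=\sum_i(-J_{ii})(-e_i\one^\top)+\sum_{i\neq j}(J_{ij}-J_{ii})E_{ij}.
\]

In the housing market, the off-diagonal entries of $\hat J$ determine $J$. So every linear functional of $J$ has the form $\sum d_{ij}\hat J_{ij}$ with $d_{ii}=0$. Its value at the triple $(e_i,e_j,e_k)$ is $d_{kj}+d_{ji}-d_{ki}$. Hence it is nonnegative at all triples iff $d$ satisfies the triangle inequality. In that case $d_{ij}+d_{0i}-d_{0j}$ is nonnegative, satisfies the triangle inequality, and defines the same functional. Farkas' lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:necessity}
If a continuously differentiable $z$ is generated on an open set $V$, then $Dz(p)\in\J$ for all $p\in V$.
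\end{lemma}

\begin{proof}
By Fubini's theorem, almost every consumer has a unique optimal trade $x(p)$ at almost every $p\in V$. Fix such a consumer. For $a\in\A-\om$, choose continuously differentiable nonincreasing functions $u^N_a(s)$ that converge pointwise to $U(\om+a,-s)$. Let $\rho_a(p)$ be probabilities proportional to $\exp(Nu_a^N(\ip{p,a}))$, and put $x^N=\sum_a\rho_a a$. Then $x^N\rightarrow x$ almost everywhere. Differentiating, and using Lemma~\ref{lem:cone},
\[
Dx^N=N\sum_{a,b}\rho_a\rho_b\,\bigl|(u_a^N)'(\ip{p,a})\bigr|\,(b-a)a^\top\in\J .
\]

Let $\phi\geq0$ be a test function supported in $V$. The cone $\J$ is closed and convex, so it contains $\int\phi\,Dx^N=-\int x^N\nabla\phi^\top$, and hence the limit $-\int x\nabla\phi^\top$. Integrating over consumers gives $\int\phi\,Dz=-\int z\nabla\phi^\top\in\J$. Now let $\phi$ have integral one and concentrate at $p$.
\end{proof}

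This proves part (1). For part (2), fix a box $Q$. We begin with choice procedures that are limits of consumers.

A \df{rule} consists of an endowment $\om$, a list of trades $a_1,\ldots,a_{m+1}\in\A-\om$ of which the first $m\geq0$ are nonzero, and thresholds $c_1,\ldots,c_m$. Write $s_k=\ip{p,a_k}$. The rule selects $a_k$ for the first $k\leq m$ with $s_k<c_k$, and selects $a_{m+1}$ if there is no such $k$. Its trade is therefore
\begin{equation}\label{eq:rule}
a_1+\sum_{k=1}^m1_{\{c_1\leq s_1,\ldots,c_k\leq s_k\}}\,(a_{k+1}-a_k).
\end{equation}
A rule is \df{simple} if the trades on its list are distinct. A \df{mixture} is a function on $Q$ obtained by integrating \eqref{eq:rule} against a finite positive measure on rules.

\begin{lemma}\label{lem:peel}
Fix an endowment and a list $a_1,\ldots,a_{m+1}$ as above, with $1\leq m\leq n$. Let $F:\Re^m\rightarrow\Re$ be smooth, and let $\gamma_1,\ldots,\gamma_m$ be nonzero numbers. Then, on $Q$, the function $F(s_1,\ldots,s_m)(a_{m+1}-a_m)$ is the sum of
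\begin{enumerate}
\item[(a)] a mixture of rules with this list, and a constant;
\item[(b)] a real multiple of $(\sum_l\gamma_ls_l)^m(a_{m+1}-a_m)$;
\item[(c)] finitely many terms $H\cdot(a_{k+1}-a_k)$, where $1\leq k\leq m$ and $H$ is a smooth real function of fewer than $m$ variables, all among $s_1,\ldots,s_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=\prod_k[\alpha_k,\beta_k]$ be a box that contains $s=(s_1,\ldots,s_m)$ for all $p\in Q$. Applying $\partial_1\cdots\partial_m$ to $(\sum_l\gamma_ls_l)^m$ gives the nonzero constant $m!\prod_l\gamma_l$. So we can add a multiple of this polynomial to $F$ and obtain $\tilde F$ with $\partial_1\cdots\partial_m\tilde F\geq0$ on $R$.

Distribute the thresholds on $R$ with density $\partial_1\cdots\partial_m\tilde F$. For $s\in R$, the mass of $\{c\leq s\}$ is
\[
G(s)=\sum_{T\subseteq\{1,\ldots,m\}}(-1)^{|T|}\tilde F(s^T),
\]
where $s^T$ has $\alpha_k$ in place of $s_k$ for $k\in T$. By \eqref{eq:rule}, the mixture equals a constant plus
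\[
\sum_{k=1}^mG(s_1,\ldots,s_k,\beta_{k+1},\ldots,\beta_m)\,(a_{k+1}-a_k).
\]
The terms with $k<m$ are of type (c). The last term is $\tilde F(s)(a_{m+1}-a_m)$ plus terms of type (c). Rearranging proves the lemma.
\end{proof}

The freedom to choose $\gamma$ lets us make term (b) simpler than the function we started from.

\begin{lemma}\label{lem:affine}
Every $f\in C^n(Q)$ is a mixture of simple rules plus an affine function.
\end{lemma}

\begin{proof}
Call a function \df{good} if it has this form. Sums of good functions are good.

First let $a\in\A-\om$ be a nonzero trade. We claim that every smooth $\Re^n$-valued function of $\ip{p,a}$ is good. The vectors $b-a$, with $b\in\A-\om$ and $b\neq a$, span $\Re^n$. So it is enough to consider $F(\ip{p,a})(b-a)$ with $F$ real-valued. Apply Lemma~\ref{lem:peel} to the list $a,b$. Term (b) is linear and the terms (c) are constant, which proves the claim.

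Now let $e_i\in\Omega$, where $0\leq i\leq n$, and let $S\subseteq\{0,\ldots,n\}\setminus\{i\}$. We show by induction on $m=|S|$, for all such $i$ and $S$, that every smooth function of $(p_l-p_i)_{l\in S}$ is good. The lemma is the case $i=0$ and $S=\{1,\ldots,n\}$.

The case $m=0$ is trivial, and $m=1$ follows from the claim. Let $m\geq2$. The vectors $e_k-e_j$, with $j\in S$ and $k\in\{0,\ldots,n\}\setminus S$, span $\Re^n$. So it is enough to consider
\[
F\bigl((p_l-p_i)_{l\in S}\bigr)(e_k-e_j).
\]
Take the endowment $e_i$. List the trades $e_l-e_i$ for $l\in S$, with $l=j$ last, and then the trade $e_k-e_i$. These are distinct. Apply Lemma~\ref{lem:peel}. The terms (c) are good by induction, and it remains to choose $(\gamma_l)_{l\in S}$ so that term (b) is good.

In an exchange market, choose nonzero $\gamma_l$ that sum to zero, as we may because $m\geq 2$. Then
\[
\sum_{l\in S}\gamma_l(p_l-p_i)=\sum_{l\in S\setminus\{j\}}\gamma_l(p_l-p_j).
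\]
So term (b) is good by the induction hypothesis for the endowment $e_j$ and the set $S\setminus\{j\}$.

In the auction market $i=0$, and we choose $\gamma_l=1$. Term (b) is then a function of the price of the package $\sum_{l\in S}e_l$, and is good by the claim.
\end{proof}

Next we pass from rules to consumers. Given a rule and $N\geq3$, put $c_{m+1}=0$ and define its \df{$N$-consumer} by
\[
U(A,t)=\max\{N^{m+1-k}(c_k+t):\om+a_k=A\}
\]
if $A-\om$ is on the list, and by $U(A,t)=t-L$ otherwise. Here $L$ is a constant so large that, on $Q$, every unlisted trade is strictly worse than $a_{m+1}$. The $N$-consumer is linear if the rule is simple.

Trades have integer entries between $-2$ and $2$, so the vectors $N^{m+1-k}a_k$ are distinct. Hence the $N$-consumer has a unique optimal trade at all prices in $Q$ outside finitely many hyperplanes. Moreover, at any $p\in Q$ with $s_k\neq c_k$ for all $k\leq m$, she chooses as the rule does once $N$ is large.

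When $m=0$ she makes the same trade throughout $Q$. In an exchange market both $e_i$ and $-e_i$ are trades, so every constant function is generated on $Q$ by linear consumers.

We also need a change of variables. For $\theta>0$ and $y\in\Re^n$, a consumer with utility
\begin{equation}\label{eq:shift}
U(A,\theta t-\ip{y,A-\om})
\end{equation}
chooses at $p$ what the consumer with utility $U$ chooses at $\theta p+y$. This operation preserves linearity.

\begin{lemma}\label{lem:approx}
If $g\in C^n(Q)$ is a limit of mixtures in $L^1(Q)$, then it is a limit in $C^n(Q)$ of functions generated on $Q$. If $g$ is itself a mixture of simple rules with mass $M$, the economies can be taken to consist of a mass $M$ of linear consumers.
\end{lemma}

\begin{proof}
Let $\eta$ be an infinitely differentiable probability density on $\Re^n$ that is supported in $Q$. For $0<\theta<1$ and $p\in Q$, put
\begin{align*}
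S_\theta h(p)&=\int h(\theta p+(1-\theta)y)\eta(y)\,dy\\
&=(1-\theta)^{-n}\int_Qh(q)\,\eta\Bigl(\frac{q-\theta p}{1-\theta}\Bigr)dq.
\end{align*}
The first formula shows that $S_\theta g\rightarrow g$ in $C^n(Q)$ as $\theta\rightarrow1$. The second shows that $S_\theta$ is continuous from $L^1(Q)$ to $C^n(Q)$. So it is enough to approximate $S_\theta h$ when $h$ is a mixture.

Replace each rule in $h$ by its $N$-consumer. By Fubini's theorem their total trade $h_N$ is defined almost everywhere on $Q$, and by dominated convergence $h_N\rightarrow h$ in $L^1(Q)$. Thus $S_\theta h_N\rightarrow S_\theta h$ in $C^n(Q)$.

Now take the product of this economy with the measure $\eta(y)dy$, and use \eqref{eq:shift} to make each consumer respond to the prices $\theta p+(1-\theta)y$. For every $p\in Q$, a given consumer has a tie only for a null set of $y$. So the new economy generates $S_\theta h_N$ on $Q$. It has the same mass as the mixture, and its consumers are linear if the rules are simple.
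\end{proof}

\begin{lemma}\label{lem:exact}
There is a constant $M$, depending only on $Q$ and the market, with the following property. Every $f\in C^n(Q)$ can be written as $z+\ell$, where $z$ is generated on $Q$ by a mass at most $M\norm{f}$ of linear consumers, and $\ell$ is affine with $\norm{\ell}\leq M\norm{f}$.
\end{lemma}

\begin{proof}
For $k>0$, let $W_k$ be the set of $f\in C^n(Q)$ that differ by an affine function from a function generated by a mass at most $k$ of linear consumers. Then $W_k+W_l\subseteq W_{k+l}$, and $tW_k=W_{tk}$ for $t>0$.

By Lemmas~\ref{lem:affine} and~\ref{lem:approx}, the closures $\overline{W_1},\overline{W_2},\ldots$ cover $C^n(Q)$. By Baire's theorem some $\overline{W_k}$ contains a ball, with center $f^0$ say. Since $-f^0$ lies in some $\overline{W_l}$, the set $\overline{W_{k+l}}$ contains a ball centered at zero. After rescaling, some $\overline{W_r}$ contains the closed unit ball.

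By homogeneity we may assume $\norm{f}=1$. Choose successively $f^j\in W_{2^{1-j}r}$ so that $\norm{f-f^1-\cdots-f^j}\leq2^{-j}$. Write $f^j=z^j+\ell^j$ as in the definition of $W_k$. The disjoint union of the corresponding economies has mass at most $2r$. It generates $z=\sum_jz^j$, and the series converges uniformly because trades are bounded. Hence $\ell=f-z=\sum_j\ell^j$ is a uniform limit of affine functions, and is affine. Its coordinates are bounded on $Q$ by $1+4r$. This bounds $\norm{\ell}$, since the space of affine functions has finite dimension.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $J$ be interior to $\J$. There is $M'$ such that, for every $J'$ near $J$, the function $p\mapsto J'p$ is generated on $Q$, up to an additive constant, by a mass at most $M'$ of linear consumers.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cone}, $\J$ is spanned by finitely many nonzero matrices $\Gamma=(b-a)a^\top$, where $a$ and $b$ are trades from a common endowment. The $N$-consumer with list $a,b$ and threshold $c$ strictly prefers $b$ to $a$ iff $c<\ip{p,a-b/N}$. Distribute $c$ according to Lebesgue measure on a long interval. These consumers generate a constant plus $\Gamma^Np$, where $\Gamma^N=(b-a)(a-b/N)^\top$.

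For small $\ep>0$ we have $J-\ep\sum\Gamma\in\J$. So $J=\sum w_\Gamma\Gamma$ with all $w_\Gamma>0$. Since $\J$ has an interior point, the $\Gamma$ span the space of matrices linearly. As $\Gamma^N\rightarrow\Gamma$, for large $N$ the equation $J=\sum w'_\Gamma\Gamma^N$ has a solution close to $w$, and hence positive. Thus $Jp$ is generated up to a constant.

To obtain a uniform bound on the mass, apply this to the vertices of a small simplex that has $J$ in its interior, and take convex combinations.
\end{proof}

We can now prove part (2) of the theorem. Take $Q=[-1,1]^n$ and $J=Dz(\bar p)$, and put
\[
f_\ep(q)=\frac{z(\bar p+\ep q)-z(\bar p)}{\ep}-Jq.
\]
Then $\norm{f_\ep}\rightarrow0$ as $\ep\rightarrow0$. By Lemma~\ref{lem:exact}, $f_\ep$ is a function generated with vanishing mass, plus an affine function whose linear part $L_\ep$ tends to zero. For small $\ep$, Lemma~\ref{lem:linear} applies to $J+L_\ep$. Adding the two economies, $z(\bar p+\ep q)/\ep$ is generated on $Q$, up to a constant, by a mass at most $M'+1$ of linear consumers.

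Multiply the measure by $\ep$, and use \eqref{eq:shift} to substitute $q=(p-\bar p)/\ep$. We obtain an economy of mass $\mu_\ep\leq\ep(M'+1)$ that generates $z-w_\ep$ on $\bar p+\ep Q$, for some constant $w_\ep$. Trades are bounded, so $w_\ep\rightarrow z(\bar p)$. For small $\ep$, therefore, $w_\ep/(1-\mu_\ep)$ lies in the convex hull of $\A-\Omega$. Then $w_\ep$ is the total trade of a mass $1-\mu_\ep$ of linear consumers whose choices are constant on $\bar p+\ep Q$. Adding them completes the proof.\qed

\section{Proof of Theorem~\ref{thm:global}}

By Lemma~\ref{lem:exact}, $f(p)=z(p)+Lp+w$, where $z$ is generated by linear consumers, $L$ is a matrix and $w$ is constant. This is part (1).

In the two-unit exchange every matrix is interior to $\J$, and every constant is generated. So $Lp+w$ is generated, by Lemma~\ref{lem:linear}, and part (2) follows.

In the housing market $\J$ contains every $-E_{ij}$, so any matrix whose entries are all negative is interior to $\J$. For large $K$ this applies to $L-K\one\one^\top$. Part (3) follows from Lemma~\ref{lem:linear} in the same way.\qed

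\begin{proof}[Proof of Corollary~\ref{cor:eq}]
Let $\phi$ be a smooth real function whose zero set is the given compact set. In the two-unit exchange, take $f=\phi e_1$. In the housing market, take $f=\phi\cdot(e_1-e_2)$ in part (3). The vectors $e_1-e_2$ and $\one$ are linearly independent, so excess demand vanishes at $p\in Q$ iff $\phi(p)=0$ and $p\in\Sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cube}}

Throughout this section the market is the combinatorial exchange. If a consumer does not own item $i$, a rise in $p_i$ lowers the utility of the bundles that contain $i$ and leaves the others unchanged. If she owns it, the rise increases the utility of the bundles without $i$ and leaves the others unchanged. So, between prices at which her choice is unique, her holding of $i$ is nonincreasing in $p_i$. The same is then true of $z_i$ for every generated $z$.

\begin{lemma}\label{lem:absorb}
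If $g\in C^n(Q)$ is a limit of mixtures in $L^1(Q)$, then $g(p)-\ep p$ is generated on $Q$ for every $\ep>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:approx} there is a generated $z^1$ with $\norm{g-z^1}$ as small as we like. By Lemma~\ref{lem:exact}, $g-z^1=z^2+Lp+w$, with $z^2$ generated and $L$ as small as we like. Make $L$ so small that $L-\ep I$ has a negative diagonal. Then $(L-\ep I)p+w$ is generated, by Lemma~\ref{lem:linear}.
\end{proof}

\begin{lemma}\label{lem:cross}
If $g\in C^n(Q)$ and each $g_i$ is independent of $p_i$, then $g$ is a mixture.
\end{lemma}

\begin{proof}
A \df{chain} of length $m$ is a sequence $a_k=d_1+\cdots+d_k$, $1\leq k\leq m$, where the $d_k\in\{-1,0,1\}^n$ are nonzero and have disjoint supports. It \df{avoids} $i$ if $i$ is in none of the supports. A subsequence of a chain is a chain. We show by induction on $m$ that
\[
F(\ip{p,a_1},\ldots,\ip{p,a_m})\,e_i
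\]
is a mixture whenever $F$ is smooth and the chain avoids $i$. This suffices, because the partial sums of the unit vectors other than $e_i$ form a chain whose prices are linear coordinates for $p_{-i}$.

The case $m=0$ holds because constants are mixtures. Let $m\geq1$, and let $\om$ consist of the items on which $a_m$ is negative. Then $a_1,\ldots,a_m,a_m+e_i$ are all trades from $\om$. Apply Lemma~\ref{lem:peel} to this list, with $\gamma_l=(-1)^{m-l}$.

A term (c) with $k=m$ is $e_i$ times a function of the prices of a shorter chain that avoids $i$. A term (c) with $k<m$ is $d_{k+1}$ times a function of the prices of $a_1,\ldots,a_k$, and this chain avoids every item in the support of $d_{k+1}$. So all these terms are mixtures, by induction.

Term (b) is a multiple of $\ip{p,a}^me_i$, where
\[
a=\sum_l\gamma_la_l=d_m+d_{m-2}+\cdots.
\]
This vector is a chain of length one that avoids $i$. If $m\geq2$, the term is a mixture by induction. If $m=1$, it is a nonnegative multiple of $\ip{p,b}e_i$ for $b=a$ or $b=-a$. Up to a constant, $\ip{p,b}e_i$ is the mixture given by the list $b,b+e_i$ with Lebesgue measure on a long interval of thresholds.
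\end{proof}

Part (1) of the theorem follows from the two lemmas.

\subsection{Signs}
The condition in part (2) is necessary because $z_i$ is nonincreasing in $p_i$.

Suppose that it holds. Fix $i$, and write $p=(t,y)$ with $t=p_i$. For each $y$, the function $f_i(\cdot,y)$ has at most one zero in the box, as its derivative is negative at each zero. We claim that near each $y^0$ there is a smooth $\phi(y)$ such that $\phi(y)-t$ has the sign of $f_i(t,y)$ whenever $(t,y)\in Q$.

If $f_i(\cdot,y^0)$ has no zero, take for $\phi$ a constant above or below the range of $t$. If it has a zero $t^0$, let $\phi$ solve $f_i(\phi(y),y)=0$ by the implicit function theorem. For $y$ near $y^0$, the signs agree near $t^0$ because $f_i$ is strictly decreasing in $t$ there, and they agree for the remaining $t$ by compactness.

The sign property is preserved under convex combinations. So a partition of unity yields a smooth $g_i(p_{-i})$ such that $g_i(p_{-i})-p_i$ has the sign of $f_i(p)$ throughout $Q$. By part (1), $g(p)-p$ is generated.

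\subsection{At most two items}
Let $n\leq2$ and $\partial_if_i<0$ on $Q$. For small $\ep>0$, the function $g=f+\ep p$ has each $g_i$ nonincreasing in $p_i$. Let $\mathcal K$ be the closure of the mixtures in $L^1(Q)$, a convex cone that contains the constants. By Lemma~\ref{lem:absorb}, we need only show that $g\in\mathcal K$.

For $n=1$ this is clear, since the list $e_1,0$ gives the functions $1_{\{p<c\}}$. Let $n=2$. By symmetry it is enough to show that $g_1e_1\in\mathcal K$. Lemma~\ref{lem:cross} implies that $h(p_2)e_1\in\mathcal K$ for every integrable $h$.

Consider the rule with endowment $0$, list $e_2,\one,e_2,\one$, and thresholds $c,d,c'$, where $c<c'$. Its trade is
\[
e_2+1_{\{p_2\geq c'\}}e_1+1_{\{c\leq p_2<c'\}}1_{\{p_1+p_2<d\}}e_1.
\]
The negatives of the first two terms are in $\mathcal K$, so the third term is in $\mathcal K$. Taking nonnegative combinations over $d$, and adding functions of $p_2$, we find that
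\[
1_{\{c\leq p_2<c'\}}\,h(p_1+p_2)\,e_1\in\mathcal K
\]
for every continuous nonincreasing $h$.

Cut $Q$ into strips $c\leq p_2<c'$. On each take $h(t)=g_1(t-c,c)$, where $g_1(\cdot,c)$ is extended by constants beyond the box. As the strips become thin, the sum converges to $g_1e_1$ in $L^1(Q)$.

\subsection{Three or more items}
Let $n\geq3$, and let $\bar p$ be the center of $Q$. Choose $\delta>0$ so that $Q$ contains the grid of prices
\[
\bar p+\delta(x_1e_1+x_2e_2+x_3e_3),\qquad x\in\{-2,\ldots,2\}\times\{-1,0,1\}^2.
\]
We refer to these prices by $x$. An \df{$i$-line} is a maximal subset of the grid on which only $x_i$ varies. The $1$-line with $x_2=x_3=0$ is \df{central}. For an $i$-line $\Lambda$, let $\Delta(\Lambda)$ be the value of $z_i$ at its lower end minus the value at its upper end. We claim that every generated $z$ satisfies
\begin{equation}\label{eq:nonlocal}
z_1(-1,0,0)-z_1(1,0,0)\leq\sum_{\Lambda\text{ not central}}\Delta(\Lambda).
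\end{equation}

Almost every consumer has a unique choice at all grid points, and $\Delta(\Lambda)$ is the mass of consumers whose holding of $i$ changes along $\Lambda$. So it is enough to rule out a consumer whose holding of item $1$ differs between $(-1,0,0)$ and $(1,0,0)$, while for each $i$ her holding of $i$ is constant on every noncentral $i$-line.

Suppose there is one. Replace $x_i$ by $-x_i$ for each item $i$ that she owns, which preserves the grid. Let $T(x)$ be the set of items among $1,2,3$ that she trades at $x$. The best utility she can get by trading exactly $T$ among these three items is a nonincreasing function of $\sum_{i\in T}x_i$, which we call the cost of $T$. Put $A=T(-1,0,0)$ and $B=T(1,0,0)$, so that $1\in A\setminus B$. The costs of sets without $i$ are constant on an $i$-line. Therefore:
\begin{itemize}
\item[($*$)] if $i\notin T(x)$ at one point of a noncentral $i$-line, then $T$ is constant on that line.
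\end{itemize}

First, $B=\{2,3\}$. For if $2\notin B$, then ($*$) gives $T=B$ successively at $(1,1,0)$, $(-1,1,0)$ and $(-1,0,0)$, contradicting $A\neq B$. The argument for item $3$ is the same.

Second, $A=\{1,2,3\}$. In moving from $(1,0,0)$ to $(2,0,-1)$, the cost of $B$ falls, and no set containing $1$ becomes cheaper. So $1\notin T(2,0,-1)$, and hence $1\notin T(-1,0,-1)$. If $3\notin A$, then ($*$) gives $T(-1,0,-1)=A$, a contradiction. Likewise $2\in A$.

Finally, move from $(1,0,0)$ to $(1,1,-1)$. The cost of $B$ is unchanged, and the only sets that become cheaper contain $3$ but not $2$. So $T(1,1,-1)$ is $B$ or one of those sets. If it were $B$, then ($*$) would give $T(-1,1,-1)=B$. But at that point $A$ and $B$ cost what they cost at $(-1,0,0)$, where $A$ is strictly better. Hence $T(1,1,-1)$ contains $3$ but not $2$, and by ($*$) so does $T(1,-1,-1)$. Exchanging the roles of the two items, $T(1,-1,-1)$ contains $2$ but not $3$. This contradiction proves \eqref{eq:nonlocal}.

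Now let $\psi(p_2,p_3)\geq0$ be smooth, equal to one on the central line and to zero on the other $1$-lines. For $K>0$, put
\[
f_1(p)=-(1+K\psi(p_2,p_3))\,p_1,\qquad f_i(p)=-p_i\quad(i\geq2).
\]
Then $\partial_if_i<0$ for all $i$. For this function the left side of \eqref{eq:nonlocal} is $2\delta(1+K)$, and the right side does not depend on $K$. So $f$ is not generated on $Q$ when $K$ is large.\qed

\end{document}
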